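# HOW MANY JOINT SCORE MOMENTS A CAUSAL ORDER REQUIRES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In nonlinear additive noise models with equal-variance Gaussian noise, the expected score Jacobian identifies the leaves. A recent three-variable counterexample shows that it need not determine a causal order. This matrix is the second moment of the joint score. How many further moments are needed? We prove that, for $d$ variables, the joint score moments of degree at most $m$ guarantee a valid order if and only if $m\ge 2^{d-1}$. Below this threshold they determine the last $k=\lfloor\log_2 m\rfloor$ positions, and one list of moments is compatible with every DAG on the other $d-k$ variables. The minimax probability of a valid order is therefore exactly $1/(d-k)!$. We also allow joint moments of score derivatives of any fixed order, counting each such factor twice. Over graphs of depth at most $h$ and unrestricted width, the exact threshold is then $2^h$, and the score alone attains it. All results concern population statistics.

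## 1 INTRODUCTION

Suppose that $X_3$ is a leaf of a three-variable model with unit noise variance, and that the edge between $X_1$ and $X_2$ remains to be oriented. Write $\mathbf s=\nabla\log p$ for the joint score. Anonymous (2026, Theorem 3.1) constructs two chains that require opposite orientations and share the matrix $\mathbb E[-\nabla\mathbf s]=\mathbb E[\mathbf s\mathbf s^\top]$. Second moments of the score therefore cannot make this decision.

Fourth moments can. For $i=1,2$, the expectation $\mathbb E[s_i^2(3-s_3^2)/2]$ is the $i$-th diagonal entry of the Fisher information of $(X_1,X_2)$, and its minimizer is the next leaf. Placing a fourth variable below the first three raises the degree of this formula to eight. Could a better formula avoid the doubling?

Theorem 3.1 shows that no function of the score moments can avoid it. The theorem extends the known impossibility from three variables and degree two to all dimensions and degrees, and it gives matching recovery guarantees and exact minimax errors. At degree two, the earlier bound of $1/2$ on the success probability becomes the exact value $1/(d-1)!$.

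Score-based methods also use moments of the score Jacobian, such as the variances of its entries. Theorem 3.2 covers these statistics and their analogues for derivatives of any fixed order. Over graphs of a given depth and unrestricted width, they do not lower the threshold.

## 2 Model, Moments, and Ordering Task

We use the model class of Anonymous (2026) and enlarge the statistic supplied to the ordering rule.

**Model.** A model $M$ consists of a directed acyclic graph (DAG) $\mathcal G_M$ on $[d]$ and equations
$$X_i=f_i(\mathbf X_{\mathrm{pa}(i)})+\sigma Z_i,\qquad Z_1,\dots,Z_d\overset{\rm iid}{\sim}\mathcal N(0,1),\quad\sigma>0.$$
Its density is $p$. The class $\mathfrak M_d$ requires $f_i\in C^2$, the condition $0<\mathbb E[(\partial_jf_i)^2]<\infty$ on each edge $j\to i$, and the integrability and boundary conditions of Anonymous (2026, Assumption A.3). The *depth* of a DAG is the number of edges in a longest directed path.

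A model is *tame* if its mechanisms are smooth and all their derivatives grow at most polynomially. Tame models satisfy the regularity conditions (Appendix A.1). Our lower bounds use only tame models with $\sigma=1$.

**Marginals and leaves.** A set $\mathcal S\subseteq[d]$ is ancestor-closed if it contains the parents of its members. Its marginal $p_{\mathcal S}$ is then generated by the equations indexed by $\mathcal S$. Define the scaled score $\mathbf u^{\mathcal S}=-\sigma\nabla\log p_{\mathcal S}(\mathbf X_{\mathcal S})$. Differentiation gives
$$u_i^{\mathcal S}=Z_i-\sum_{j\in\mathrm{ch}(i)\cap\mathcal S}Z_j\,\partial_if_j,\qquad 
\mathbb E[(u_i^{\mathcal S})^2]=1+\sum_{j\in\mathrm{ch}(i)\cap\mathcal S}\mathbb E[(\partial_if_j)^2].\tag{1}$$
The cross terms vanish because each $Z_j$ is independent of all variables earlier in a causal order. Thus $i$ is a leaf of $\mathcal S$ exactly when $\mathbb E[(u_i^{\mathcal S})^2]=1$, and $\sigma^{-2}=\min_i\mathbb E[s_i^2]$. This is the equal-noise case of the criterion of Xu et al. (2024).

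**The retained statistics.** Let
$$\mu_m(M)=\big(\mathbb E[\mathbf s(\mathbf X)^\alpha]\big)_{|\alpha|\le m}$$
list all mixed moments of the joint score through degree $m$. Since $\mathbb E\mathbf s=0$, the list $\mu_2$ carries the same information as the expected score Jacobian.

More generally, consider monomials in the derivatives $\partial^\alpha\log p(\mathbf X)$ with $1\le|\alpha|\le K$. Give a first derivative *weight* one and every higher derivative weight two. Let $\mu_{m,K}(M)$ list the expectations of all monomials of total weight at most $m$, so that $\mu_{m,1}=\mu_m$. These weights treat the two sides of $\mathbb E[-\nabla\mathbf s]=\mathbb E[\mathbf s\mathbf s^\top]$ equally. A statement about a statistic ranges over the models in $\mathfrak M_d$ for which its derivatives exist and its expectations converge absolutely.

**Ordering task.** A rule $T$ maps the statistic to a possibly random order $\pi$ of $[d]$. It receives no other information about the model, including $\sigma$. The edge-violation count $\mathrm{EV}(\pi,\mathcal G)$ is the number of edges that point backward in $\pi$, and $\pi$ is *valid* if this count is zero. A rule *guarantees a valid order* on a class if it returns one with probability one for every model in the class.

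## 3 Each Additional Leaf Doubles the Degree

We first determine what the score moments retain at each degree. We then ask how much is gained by including derivatives of the score.

### 3.1 Identical Moments, Arbitrary Graphs

**Theorem 3.1** (Exact information in joint score moments)**.** *Let $d\ge2$ and $m\ge1$. Set $k=\min\{\lfloor\log_2m\rfloor,d-1\}$ and $b=d-k$.*

*(a) A deterministic function of $\mu_m(M)$ returns the last $k$ positions of a valid order for every $M$.*

*(b) For every DAG $\mathcal H$ on $[b]$ there is a tame model $M_{\mathcal H}\in\mathfrak M_d$ with $\sigma=1$, whose graph consists of $\mathcal H$ and all edges $j\to i$ with $j<i$ and $i>b$. These models can be chosen so that $\mu_m(M_{\mathcal H})$ does not depend on $\mathcal H$.*

*(c) Over randomized rules,*
$$\sup_T\inf_M\Pr\big[T(\mu_m(M))\text{ is valid}\big]=\frac1{b!},\qquad
\inf_T\sup_M\mathbb E\,\mathrm{EV}\big(T(\mu_m(M)),\mathcal G_M\big)=\frac{b(b-1)}4 .$$
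*Over deterministic rules, the minimax number of violations is $b(b-1)/2$.*

*In particular, a rule based on $\mu_m$ can guarantee a valid order if and only if $m\ge2^{d-1}$.*

**A limit at every degree.** The case $(d,m)=(3,2)$ gives the impossibility conclusion of Anonymous (2026), using complete DAGs in place of chains. Part (b) loses more than an orientation. The common moments do not reveal whether the first $b$ variables have any edges among them. The hidden mechanisms may have arbitrarily large amplitude, so the failure is not caused by weak edges.

**Proof idea.** Given the other variables, a polynomial of degree $n$ in the score is a polynomial of degree at most $n$ in a leaf's noise. A kernel of degree $n$ evaluates it at zero noise and thereby removes the leaf. For the converse, we show that a polynomial statistic unaffected by the leaf's mechanism must spend about half its degree on that leaf. Every other statistic can be adjusted, and an inverse function argument makes all the adjustments simultaneously and exactly. Appendix B.4 completes the proof.

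### 3.2 What Score Derivatives Add

The list $\mu_{4,2}$ contains all second moments of the joint score Jacobian. These include the variances used for the first removal in SCORE (Rolland et al., 2022) and the covariance that corrects the first Schur update (Wu & Xie, 2026; Anonymous, 2026). The next bounds do not depend on the derivative order $K$.

**Theorem 3.2** (Moments of score derivatives)**.** *Let $K,m\ge1$.*

*(a) Let $h\ge1$ and $d\ge2^h$. A rule based on $\mu_{m,K}$ can guarantee a valid order on the models of depth at most $h$ if and only if $m\ge2^h$. Sufficiency holds for every $d$ and uses only $\mu_{2^h}$.*

*(b) If $b=d-\lfloor m/2\rfloor\ge1$, the conclusion of Theorem 3.1(b) holds for $\mu_{m,K}$ with this value of $b$. Hence every rule based on $\mu_{m,K}$ succeeds with probability at most $1/b!$ on some model.*

**Why more derivatives do not give a fixed-degree rule.** With $m=2$, part (b) shows that the expectations of all derivatives of $\log p$ through order $K$ have the same worst-case success probability as the expected Jacobian alone. With $m=4$, it shows that all their second moments can leave $d-2$ variables completely unordered. No polynomial degree works for all $d$, even if $K$ grows with $d$.

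**Proof idea.** Integration by parts removes first derivatives from the statistics. We append layers whose mechanisms are affine in the new variables, with coefficients that depend on the hidden variables. A statistic unaffected by these coefficients gives a polynomial identity on a set of Gram matrices. Each layer raises by at least one the degree that such an identity needs to detect the hidden block, and a wide layer doubles the lower bound. Appendix B.6 completes the proof.

## 4 Ordering from One List of Moments

### 4.1 An Exact Removal Step

Let $\mathrm{He}_\beta$ denote the Hermite polynomials for a standard Gaussian vector $\mathbf Z$, normalized so that $\mathbb E[\mathrm{He}_\beta(\mathbf Z)^2]=\beta!$. Define
$$\kappa_n(\mathbf z)=\sum_{|\beta|\le n}\frac{\mathrm{He}_\beta(\mathbf 0)\,\mathrm{He}_\beta(\mathbf z)}{\beta!}.$$
Orthogonality gives $\mathbb E[\kappa_n(\mathbf Z)P(\mathbf Z)]=P(\mathbf 0)$ whenever $\deg P\le n$. In one dimension, $\kappa_2(z)=(3-z^2)/2$.

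**Lemma 4.1** (Marginal moments from joint moments)**.** *Let $\mathcal S$ be ancestor-closed, let $\mathcal L$ be a nonempty set of its leaves, and let $\mathcal R=\mathcal S\setminus\mathcal L\ne\varnothing$. If $\mathbf u^{\mathcal S}$ has finite moments through degree $2n$ and $Q$ is a polynomial of degree at most $n$, then*
$$\mathbb E\big[Q(\mathbf u^{\mathcal S}_{\mathcal R})\,\kappa_n(\mathbf u^{\mathcal S}_{\mathcal L})\mid\mathbf X_{\mathcal R}\big]=Q(\mathbf u^{\mathcal R}).\tag{2}$$
*Thus the moments of $\mathbf u^{\mathcal R}$ through degree $n$ are finite and are known linear functions of the moments of $\mathbf u^{\mathcal S}$ through degree $2n$.*

The update returns true marginal moments, so it can be repeated.

**Algorithm 1** Ordering from $\mu_{2^k}$, for $k\ge1$

1. Compute $\sigma$ from Eq. 1 and rescale the input to moments of $\mathbf u^{[d]}$. Start with $\mathcal S=[d]$, $N=2^k$, and an empty list.
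2. While $N\ge2$ and $\mathcal S\neq\varnothing$:
   - Prepend $\mathcal L=\{i\in\mathcal S:\mathbb E[(u_i^{\mathcal S})^2]=1\}$ to the list, in label order.
   - If nodes remain, compute the moments of $\mathbf u^{\mathcal S\setminus\mathcal L}$ through degree $N/2$ by Eq. 2.
   - Replace $(\mathcal S,N)$ by $(\mathcal S\setminus\mathcal L,N/2)$.
3. Prepend the remaining nodes in any order.

### 4.2 Graphs with Few Directed Paths

Only the score coordinates of a leaf's parents need correction. Let $\rho(\mathcal G)$ be the largest number of directed paths starting at one node, including the path of length zero.

**Proposition 4.2** (Path-count bound)**.** *There is a rule that recovers the whole graph $\mathcal G_M$ from $\mu_m(M)$ whenever $m\ge4\rho(\mathcal G_M)$.*

Chains and polytrees have $\rho\le d$. An exponential lower bound therefore cannot be obtained from these graphs, and it requires exponentially many directed paths. Appendix B.1 proves both results of this section.

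## 5 Related Work

**Ordering from Expected Curvature.** Ghoshal & Honorio (2018) order linear models by elimination on the precision matrix. Xu et al. (2024) give the expected-diagonal leaf criterion for nonlinear models. Wu & Xie (2026) apply Schur elimination to the expected score Jacobian and derive its one-step covariance error. The closest work is Anonymous (2026), which poses the matrix-only ordering problem and proves the three-variable impossibility. We know of no earlier lower bound for this problem with higher score moments.

**Access to Scores and Marginals.** SCORE re-estimates the score after each removal (Rolland et al., 2022). DiffAN corrects it pointwise using its Jacobian (Sanchez et al., 2023). Lemma 4.1 starts from the same decomposition of the score but makes the correction after averaging. Kang et al. (2026) recover graphs from the Fisher information of small marginals, and Gao et al. (2020) use conditional variances. These methods query information outside a fixed list of joint score moments. For linear models with mean-independent errors, Mesters et al. (2026) show that one higher moment tensor of the *observations* does not identify the order.

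**Tools Used in the Proofs.** The polynomials $\kappa_n$ are those of Gaussian-based higher-order kernels (Wand & Schucany, 1990). The oscillating test functions in Appendix B.3 come from the classical derivation of the Legendre–Hadamard condition (Dacorogna, 2008). Gaining one independent direction at a time in Appendix B.2 resembles the accessibility argument of Krener (1974). We also use score integration by parts (Hyvärinen, 2005), the Gaussian pairing formula (Isserlis, 1918), and the description of orthogonal invariants (Weyl, 1939).

## 6 Discussion and Limitations

**Information and estimation.** Our lower bounds concern the retained statistics. The hard models have different observational distributions, and Algorithm 1 orders each of them once the degree is large enough. High-degree score moments may be hard to estimate, and we give no finite-sample guarantee. The appended mechanisms depend on the hidden model and can be large. We do not claim the same thresholds under a uniform bound on their derivatives.

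**What remains open.** The threshold is exact in $d$ for score moments and exact in depth for derivative moments. For $K\ge2$, we do not determine the threshold as a function of $d$ alone. Our results place it between $2(d-1)$ and $2^{d-1}$. Appendix B.7 shows that derivatives can help here: on tame four-variable models, weight six suffices, whereas score moments need degree eight.

## 7 Conclusion

In the worst case, each doubling of the degree of the joint score moments determines exactly one more position of a causal order. A complete order requires degree $2^{d-1}$. At depth $h$ and unrestricted width the threshold is $2^h$, with or without moments of score derivatives.

## A Constructions and Supporting Results

### A.1 Tame Models and Overlapping Families

In a tame model, the triangular map from $\mathbf x$ to the noise vector and its inverse both grow at most polynomially. Hence $p$ and all its derivatives decay faster than any power of $|\mathbf x|$, while every derivative of $\log p$ grows at most polynomially. The same holds for ancestor-closed marginals. All our statistics are therefore finite, differentiation under the integral is valid, and boundary terms vanish. Since $p>0$, an edge $j\to i$ is non-degenerate whenever $\partial_jf_i\not\equiv0$.

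Call a finite family of tame models on $[b]$ with $\sigma=1$ *overlapping* if all their mechanisms, viewed as functions on $\mathbb R^b$, vanish on one nonempty open set $\Omega$. On $\Omega$, every density in the family equals the standard Gaussian density $\gamma$.

Fix any nonzero $\psi\in C_c^\infty((0,1))$. For each DAG $\mathcal H$ on $[b]$, set
$$f_i(\mathbf x)=\sum_{j\in\mathrm{pa}_{\mathcal H}(i)}\psi(x_j).\tag{3}$$
This model has graph $\mathcal H$. The resulting family overlaps on $\Omega=(-\infty,0)^b$.

### A.2 Exact Matching

Let $\Omega\subseteq\mathbb R^b$ be nonempty and open. For $c\in C_c^\infty(\Omega;\mathbb R^r)$, let $Jc(\mathbf x)$ list the values of $c$ and its derivatives through a fixed order. Let $\Lambda$ be a polynomial map into a finite-dimensional real vector space $E$, with $\Lambda(\mathbf x,0)=0$. Define
$$\Phi(c)=\int\gamma(\mathbf x)\,\Lambda(\mathbf x,Jc(\mathbf x))\,d\mathbf x .$$
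A linear functional $\ell$ on $E$ is *locally invariant* if there is a nonempty open $O\subseteq\Omega$ such that $\ell(\Phi(c))=0$ for all $c\in C_c^\infty(O;\mathbb R^r)$.

**Lemma A.1** (Exact matching)**.** *Let $(v_a)$ be a finite family in $E$. Suppose that $\ell(v_a)$ is independent of $a$ for every locally invariant $\ell$. Then there are $c_a\in C_c^\infty(\Omega;\mathbb R^r)$, with no component identically zero, such that $v_a+\Phi(c_a)$ is independent of $a$.*

### A.3 Statistics That Ignore One Leaf

**Lemma A.2** (Degree halving)**.** *Let $N\ge2$ be even, let $P(\mathbf x,t)$ be a polynomial of degree less than $2N$, and let $Z\sim\mathcal N(0,1)$. Suppose that, for some nonempty open set $O$,*
$$\int\gamma(\mathbf x)\,\mathbb E\big[P(\mathbf x-Z\nabla f(\mathbf x),Z)-P(\mathbf x,Z)\big]\,d\mathbf x=0\qquad\forall f\in C_c^\infty(O).$$
*Then $Q(\mathbf x)=\mathbb E[P(\mathbf x,Z)]$ has degree less than $N$.*

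### A.4 Identities on Layered Gram Matrices

Fix a finite index set $\mathcal I$ and positive widths $w_1,\dots,w_k$. Let $\mathcal Y_0$ contain only the zero matrix indexed by $\mathcal I$, and define
$$\mathcal Y_j=\left\{\begin{pmatrix}\mathbf Y+\mathbf G^\top\mathbf G&\mathbf G^\top\\ \mathbf G&\mathbf I_{w_j}\end{pmatrix}:\ \mathbf Y\in\mathcal Y_{j-1},\ \mathbf G\text{ real with }w_j\text{ rows}\right\}.$$
A *target* is a block-diagonal matrix $\boldsymbol\Gamma\oplus\mathbf I$, where $\boldsymbol\Gamma$ is any real symmetric matrix indexed by $\mathcal I$. Degree $n$ is *blind at level $j$* if every polynomial of degree at most $n$ in a symmetric matrix that vanishes on $\mathcal Y_j$ also vanishes at every target of that size. Degree zero is blind at level zero.

**Lemma A.3** (Growth of the blind degree)**.** *Suppose that degree $n$ is blind at level $j-1$.*

*(a) If $w_j=1$, then degree $n+1$ is blind at level $j$.*

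*(b) If $w_j\ge2n+1$, then degree $2n+1$ is blind at level $j$.*

## B Deferred Proofs and Derivations

### B.1 Proofs of Lemma 4.1 and Proposition 4.2

*Proof of the lemma.* Let $\mathbf G(\mathbf x_{\mathcal R})$ be the Jacobian of $(f_l)_{l\in\mathcal L}$. Eq. 1 gives
$$\mathbf u^{\mathcal S}_{\mathcal L}=\mathbf Z_{\mathcal L},\qquad \mathbf u^{\mathcal S}_{\mathcal R}=\mathbf u^{\mathcal R}-\mathbf G^\top\mathbf Z_{\mathcal L}.\tag{4}$$
Both $\mathbf u^{\mathcal R}$ and $\mathbf G$ are functions of $\mathbf X_{\mathcal R}$, which is independent of $\mathbf Z_{\mathcal L}$. The product in Eq. 2 is integrable because it has degree at most $2n$ in $\mathbf u^{\mathcal S}$. Given $\mathbf X_{\mathcal R}$, the map $\mathbf z\mapsto Q(\mathbf u^{\mathcal R}-\mathbf G^\top\mathbf z)$ has degree at most $n$. Integration against $\kappa_n$ evaluates it at zero. □

*Proof of the proposition.* We remove one leaf at a time and find its parents before removing it. For the current set $\mathcal S$ and $i\in\mathcal S$, let $N_{\mathcal S}(i)\le\rho$ count the directed paths from $i$ whose later nodes all lie outside $\mathcal S$, including the trivial path.

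We maintain the following claim. If $D=\sum_i\alpha_iN_{\mathcal S}(i)\le m$, then $(\mathbf u^{\mathcal S})^\alpha$ is the conditional expectation, given $\mathbf X_{\mathcal S}$, of a known polynomial in $\mathbf u^{[d]}$ of degree at most $D$. This is immediate for $\mathcal S=[d]$.

By the claim and Eq. 1, moments of degree at most $2\rho$ identify a leaf $l$ of $\mathcal S$. Eq. 4 gives, for $i\ne l$,
$$\mathbb E\big[(u_i^{\mathcal S})^2\big((u_l^{\mathcal S})^2-1\big)\big]=2\,\mathbb E[(\partial_if_l)^2],$$
so moments of degree at most $4\rho$ identify its parents.

Let $\mathcal R=\mathcal S\setminus\{l\}$. For $Q(\mathbf u)=\mathbf u^\alpha$, the polynomial in $z$ in the preceding proof has degree at most $n=\sum_{i\in\mathrm{pa}(l)}\alpha_i$. We may therefore use this smaller $n$ in Eq. 2. All parents of $l$ lie in $\mathcal S$, so
$$N_{\mathcal R}(i)=N_{\mathcal S}(i)+\mathbf 1\{i\in\mathrm{pa}(l)\}\,N_{\mathcal S}(l).$$
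Each monomial on the left of Eq. 2 thus has a representation of degree at most $\sum_i\alpha_iN_{\mathcal S}(i)+nN_{\mathcal S}(l)=\sum_i\alpha_iN_{\mathcal R}(i)$, and is integrable when this is at most $m$. The tower property gives the claim for $\mathcal R$. □

### B.2 Proof of Lemma A.1

*Proof.* Split $\Lambda$ by degree in its second argument. This gives a finite sum $\Phi=\sum_{j\ge1}\Phi_j$ with $\Phi_j(\lambda c)=\lambda^j\Phi_j(c)$. Each $\Phi_j$ is additive over functions with disjoint supports.

For open $O\subseteq\Omega$, let $V_j(O)$ be the span of the values $\Phi_j(c)$ with $c$ supported in $O$. Choose a nonempty $O$ that minimizes $\sum_j\dim V_j(O)$, and write $V_j=V_j(O)$. Then $V_j(O')=V_j$ for every nonempty open $O'\subseteq O$. A functional that vanishes on all the $V_j$ is locally invariant. Fixing one index $a_0$, the hypothesis therefore gives
$$v_{a_0}-v_a=\sum_j\delta_{a,j},\qquad\delta_{a,j}\in V_j .$$

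Let $V=\bigoplus_jV_j$ be the external direct sum, and set $\Psi(c)=(\Phi_j(c))_j$ and $\dot\Psi(c)=(j\Phi_j(c))_j$. For each nonempty open $O'\subseteq O$, the vectors $\dot\Psi(c)$ with $c$ supported in $O'$ span $V$. Indeed, if $\sum_jj\,\ell_j(\Phi_j(c))=0$ for all such $c$, then replacing $c$ by $\lambda c$ shows that each $\ell_j$ vanishes on $V_j$.

Let $e=\dim V$, and take disjoint open balls $O_0,\dots,O_e$ in $O$. Successively choose $g_i$ supported in $O_i$ so that $\dot\Psi(g_1),\dots,\dot\Psi(g_e)$ form a basis of $V$. These vectors are the partial derivatives at $\mathbf t=(1,\dots,1)$ of the polynomial map
$$\mathbf t\longmapsto\Psi\Big(\sum_{i=1}^et_ig_i\Big)=\sum_{i=1}^e\Psi(t_ig_i).$$
By the inverse function theorem, its image contains a neighborhood of some $(z_j)_j\in V$. This is trivially true if $e=0$.

Take $\lambda$ large. For every $a$ there is then a function $g^a$, supported in $O_1\cup\dots\cup O_e$, with $\Phi_j(g^a)=z_j+\lambda^{-j}\delta_{a,j}$ for all $j$. Choose $g_0$ supported in $O_0$ with no component identically zero, and put $c_a=g_0+\lambda g^a$. Then
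$$v_a+\Phi(c_a)=v_{a_0}+\Phi(g_0)+\sum_j\lambda^jz_j ,$$
which does not depend on $a$. □

### B.3 Proof of Lemma A.2

*Proof.* Write
$$\mathbb E[P(\mathbf x-Z\mathbf g,Z)-P(\mathbf x,Z)]=\sum_{j\ge1}\Lambda_j(\mathbf x,\mathbf g),$$
with $\Lambda_j$ homogeneous of degree $j$ in $\mathbf g$. Scaling $f$ shows that $\int\gamma\,\Lambda_j(\mathbf x,\nabla f)\,d\mathbf x=0$ for each $j$.

Fix an even $j\ge2$, a vector $\boldsymbol\xi\ne0$, and $\chi\in C_c^\infty(O)$. The function $f=\omega^{-1}\chi(\mathbf x)\sin(\omega\boldsymbol\xi\cdot\mathbf x)$ satisfies $\nabla f=\chi\boldsymbol\xi\cos(\omega\boldsymbol\xi\cdot\mathbf x)+O(\omega^{-1})$ uniformly. Letting $\omega\to\infty$ and applying the Riemann–Lebesgue lemma gives
$$2^{-j}\binom j{j/2}\int\gamma\,\chi^j\,\Lambda_j(\mathbf x,\boldsymbol\xi)\,d\mathbf x=0 .$$
Since $\chi$ can be supported in any small ball, $\Lambda_j(\cdot,\boldsymbol\xi)$ vanishes on $O$. The polynomial $\Lambda_j$ is therefore zero.

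Write $P=\sum_nP_n$, with $P_n$ homogeneous of degree $n$ in $\mathbf x$. Then $P(\mathbf x-\lambda Z\mathbf x,Z)=\sum_n(1-\lambda Z)^nP_n(\mathbf x,Z)$. For even $j\ge2$, the coefficient of $\lambda^j$ gives
$$0=\Lambda_j(\mathbf x,\mathbf x)=\sum_n\binom nj\mathbb E[Z^jP_n(\mathbf x,Z)].$$
The summands are homogeneous of different degrees in $\mathbf x$. Hence
$$\mathbb E[Z^jP_n(\mathbf x,Z)]=0\qquad\text{for even }j\text{ with }2\le j\le n.\tag{5}$$

Fix $n\ge N$ and $\mathbf x$. The polynomial $t\mapsto P_n(\mathbf x,t)$ has degree at most $N-1$, so its even part $e(t)$ has degree at most $N-2$. Thus $t^2e(t)$ is a linear combination of $t^2,t^4,\dots,t^N$. Symmetry of $Z$ and Eq. 5 give
$$\mathbb E[Z^2e(Z)^2]=\mathbb E[Z^2e(Z)P_n(\mathbf x,Z)]=0 .$$
It follows that $e=0$, and so $\mathbb E[P_n(\mathbf x,Z)]=0$ for every $n\ge N$. □

### B.4 Proof of Theorem 3.1

*Proof.* **Recovery.** There is nothing to prove for $k=0$. Otherwise, by Eq. 1 and Lemma 4.1, each round of Algorithm 1 removes exactly the current leaves. The algorithm performs $k$ rounds or exhausts the nodes. It therefore removes at least $k$ nodes, and the last $k$ entries of its output end a valid order. This proves (a).

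**One appended leaf.** Let $(M_a)$ be a family that overlaps on $\Omega$, and suppose that its score moments of degree less than $N$ agree, where $N\ge2$ is even. We append one node so that the score moments of degree less than $2N$ agree.

Let $\mathbf u^a$ be the scaled score of $M_a$. By Eq. 4, appending a leaf with mechanism $f\in C_c^\infty(\Omega)$ and noise $Z$ gives the scaled score $(\mathbf u^a-Z\nabla f,Z)$. On $\Omega$, the density of $M_a$ is $\gamma$ and $\mathbf u^a(\mathbf x)=\mathbf x$. Outside $\Omega$, we have $\nabla f=0$. Let $\mathbf m$ be the vector of monomials of degree less than $2N$. The new moment vector is $v_a+\Phi(f)$, where
$$v_a=\mathbb E[\mathbf m(\mathbf u^a,Z)],\qquad
\Phi(f)=\int\gamma\,\mathbb E\big[\mathbf m(\mathbf x-Z\nabla f,Z)-\mathbf m(\mathbf x,Z)\big]\,d\mathbf x .$$

If $\ell$ is locally invariant, Lemma A.2 applies to $P=\ell\circ\mathbf m$. Hence $\ell(v_a)=\mathbb E[Q(\mathbf u^a)]$ with $\deg Q<N$, and this value is independent of $a$. Lemma A.1 supplies nonzero mechanisms $f_a$ for which the new moment vectors coincide.

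A nonzero compactly supported function depends on every coordinate, so every earlier node is a parent of the new node. The set $\Omega'=\Omega\setminus\bigcup_a\operatorname{supp}f_a$ is open. It is nonempty because $\Omega$ is not compact. The extended models are tame and overlap on $\Omega'\times\mathbb R$, so the step can be repeated.

**Iteration.** Start from the family in Eq. 3. Its score moments of degree less than two agree because scores have mean zero. After $k$ steps, the moments of degree less than $2^{k+1}$ agree. If $b\ge2$, then $m<2^{k+1}$. If $b=1$, there is only one $\mathcal H$. This proves (b).

**Minimax values.** Use (a), and place the other $b$ nodes first in uniformly random order. At least one of their $b!$ orders is valid. Only the edges among these nodes can be violated. There are at most $\binom b2$ of them, and each is violated with probability $1/2$. Using a fixed order instead gives at most $\binom b2$ violations.

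Conversely, let $\mathcal H$ range over the $b!$ complete DAGs on $[b]$. By (b), any rule has the same output distribution on all the models $M_{\mathcal H}$. Their sets of valid orders are disjoint, so the success probabilities sum to at most one. For uniformly random $\mathcal H$, each pair in $[b]$ is violated with probability $1/2$. Some $\mathcal H$ therefore gives at least $\frac12\binom b2$ expected violations. Against a deterministic rule, choose $\mathcal H$ to reverse its order on $[b]$.

This proves (c). The final assertion follows because $b=1$ exactly when $m\ge2^{d-1}$. □

### B.5 Proof of Lemma A.3

*Proof.* Take a polynomial that vanishes on $\mathcal Y_j$. Fix its last diagonal block at the identity, and write it as $R(\boldsymbol\Theta,\mathbf G)$, where $\boldsymbol\Theta$ is the upper-left block. Then
$$R(\mathbf Y+\mathbf G^\top\mathbf G,\mathbf G)=0\qquad\text{for all }\mathbf Y\in\mathcal Y_{j-1}\text{ and all }\mathbf G.\tag{6}$$
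We must show that $R(\mathbf Y_*,0)=0$ for every target $\mathbf Y_*$ at level $j-1$.

(a) Here $\mathbf G=\mathbf g^\top$ and $\deg R\le n+1$. The polynomial $R_0=R(\cdot,0)$ vanishes on $\mathcal Y_{j-1}$. The part of the left side of Eq. 6 that is quadratic in $\mathbf g$ is $\mathbf g^\top\mathbf B(\mathbf Y)\mathbf g$, where
$$\mathbf B(\mathbf Y)=\nabla R_0(\mathbf Y)+\tfrac12\nabla^2_{\mathbf g}R(\mathbf Y,0).$$
The gradient is taken on symmetric matrices with the trace inner product. The entries of the symmetric matrix $\mathbf B$ have degree at most $n$ and vanish on $\mathcal Y_{j-1}$, so $\mathbf B(\mathbf Y_*)=0$.

The second summand of $\mathbf B$ has degree at most $n-1$. By Euler's identity for homogeneous polynomials, the terms of degree $n+1$ cancel in
$$R_0(\mathbf Y)-\frac{\operatorname{tr}(\mathbf B(\mathbf Y)\mathbf Y)}{n+1}.$$
This polynomial has degree at most $n$ and vanishes on $\mathcal Y_{j-1}$, so it vanishes at $\mathbf Y_*$. Hence $R_0(\mathbf Y_*)=0$.

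(b) Now $\deg R\le2n+1\le w_j$. Replace $R(\boldsymbol\Theta,\mathbf G)$ by the average of $R(\boldsymbol\Theta,\mathbf O\mathbf G)$ over orthogonal matrices $\mathbf O$. This preserves Eq. 6 and $R(\cdot,0)$. The first fundamental theorem for the orthogonal group states that a polynomial invariant under $\mathbf G\mapsto\mathbf O\mathbf G$ is a polynomial in $\mathbf G^\top\mathbf G$ (Weyl, 1939). Apply it to each homogeneous part of the coefficient of each monomial in $\boldsymbol\Theta$. We obtain
$$R(\boldsymbol\Theta,\mathbf G)=\widetilde R(\boldsymbol\Theta,\mathbf G^\top\mathbf G),$$
where $\widetilde R$ has total degree at most $2n+1$ and degree at most $n$ in its second argument.

Fix $\mathbf Y\in\mathcal Y_{j-1}$, and let $\varphi(\boldsymbol\Xi)=\widetilde R(\mathbf Y+\boldsymbol\Xi,\boldsymbol\Xi)$. By Eq. 6, $\varphi$ vanishes on sums of at most $w_j$ matrices $\mathbf g\mathbf g^\top$. For $r>w_j\ge\deg\varphi$, its $r$-fold finite differences vanish:
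$$\sum_{\mathcal J\subseteq[r]}(-1)^{|\mathcal J|}\,\varphi\Big(\sum_{i\in\mathcal J}\mathbf g_i\mathbf g_i^\top\Big)=0 .$$
By induction on $r$, $\varphi$ vanishes on all positive semidefinite matrices. These contain an open set of symmetric matrices, so $\varphi=0$.

In particular, $\widetilde R(\mathbf Y_*,\mathbf Y_*-\mathbf Y)=0$ for every $\mathbf Y\in\mathcal Y_{j-1}$. As a polynomial in $\mathbf Y$, this expression has degree at most $n$. It therefore vanishes at $\mathbf Y=\mathbf Y_*$, which gives $R(\mathbf Y_*,0)=0$. □

### B.6 Proof of Theorem 3.2

*Proof.* **Sufficiency.** Removing all leaves lowers a positive depth by one. After $h$ rounds of Algorithm 1, no edges remain among the unplaced nodes. The output computed from $\mu_{2^h}$ is therefore valid.

For the lower bounds, let $n=\lfloor m/2\rfloor$ and $K'=K+m$. If $m=1$, the statistic is constant and both claims are immediate. Assume that $m\ge2$.

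**Removing first derivatives.** Let $Q$ be a monomial in derivatives of $\log p$. In a tame model, $\mathbb E[s_iQ]=-\mathbb E[\partial_iQ]$. Each term of $\partial_iQ$ has weight at most that of $s_iQ$ and has fewer first-derivative factors. The largest derivative order increases by at most one. After at most $m$ repetitions, no first derivatives remain.

Thus, on tame models, $\mu_{m,K}$ is a fixed linear function of the vector $\nu$ of expected monomials of ordinary degree at most $n$ in the derivatives of $\log p$ of orders $2,\dots,K'$. It suffices to match $\nu$.

**A layered extension.** Take a family on $[b]$ that overlaps on $\Omega$, with densities $q_a$. Let $\mathcal I=\{\alpha\in\mathbb N_0^b:1\le|\alpha|\le K'\}$. Suppose that the widths $w_1,\dots,w_k$ make degree $n$ blind at level $k$. We show that appending layers of these widths can make $\nu$ independent of $a$.

Write $\mathbf x$ for the old coordinates and $\mathbf y$ for the new ones. Use the equations
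$$\mathbf y=\mathbf C(\mathbf x)\mathbf y+\boldsymbol\eta(\mathbf x)+\mathbf Z,$$
where $C_{ij}$ may be nonzero only if $j$ lies in an earlier layer than $i$. Let $c$ collect $\boldsymbol\eta$ and the permitted entries of $\mathbf C$, all in $C_c^\infty(\Omega)$. The extended model is tame. With $\mathbf A=\mathbf I-\mathbf C$,
$$\log p(\mathbf x,\mathbf y)=\log q_a(\mathbf x)-\tfrac12|\mathbf A(\mathbf x)\mathbf y-\boldsymbol\eta(\mathbf x)|^2+\text{const}.\tag{7}$$

Given $\mathbf x$, we have $\mathbf y=\mathbf A^{-1}(\boldsymbol\eta+\mathbf Z)$, and $\mathbf A^{-1}=\sum_{j=0}^{k-1}\mathbf C^j$ is polynomial in $\mathbf C$. On $\Omega$, the derivatives of $\log q_a$ of order at least two are constants that do not depend on $a$. The conditional expectation, given $\mathbf x\in\Omega$, of the monomials defining $\nu$ is therefore $\Lambda_0(Jc(\mathbf x))$. Here $J$ lists derivatives through order $K'$, and the polynomial map $\Lambda_0$ depends on neither $\mathbf x$ nor $a$. Outside $\Omega$, the choice of $c$ has no effect. Hence
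$$\nu=v_a+\Phi(c),\qquad\Phi(c)=\int\gamma\,\big[\Lambda_0(Jc)-\Lambda_0(0)\big]\,d\mathbf x,$$
where $v_a$ is the value at $c=0$.

Let $\ell$ be locally invariant on an open set $O$. It corresponds to a polynomial $P$ of degree at most $n$ in the derivatives of orders $2,\dots,K'$. Subtracting a constant from $P$ changes neither local invariance nor the differences among the $\ell(v_a)$. We may thus assume that $\zeta=\ell\circ\Lambda_0$ satisfies $\zeta(0)=0$. We will show that $\ell(v_a)=0$ for all $a$.

**A pointwise identity.** Let $c$ be supported in $O$. Its small translates are also supported in $O$, so $\int\gamma(\mathbf x+\boldsymbol\theta)\,\zeta(Jc(\mathbf x))\,d\mathbf x=0$ for small $\boldsymbol\theta$. Equivalently,
$$\int e^{-\boldsymbol\theta\cdot\mathbf x}\,\gamma(\mathbf x)\,\zeta(Jc(\mathbf x))\,d\mathbf x=0 .$$
Differentiation at $\boldsymbol\theta=0$ shows that the continuous, compactly supported function $\gamma\,\zeta(Jc)$ is orthogonal to all polynomials. By the Weierstrass theorem, it is zero. The list $Jc$ can take any prescribed value at a point of $O$, so $\zeta\equiv0$.

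**Reduction to Gram matrices.** Evaluate $\zeta$ at a list in which $\boldsymbol\eta=0$ and all positive-order derivatives of $\mathbf C$ vanish. The permitted entries of $\mathbf C$ and the vectors $\boldsymbol\eta_\alpha=\partial^\alpha\boldsymbol\eta$, $\alpha\in\mathcal I$, remain arbitrary. Form
$$\mathbf W=\big[(\boldsymbol\eta_\alpha)_{\alpha\in\mathcal I}\ \ \mathbf A\big],\qquad\mathbf Y=\mathbf W^\top\mathbf W .$$
The rows of $\mathbf W$ in layer $j$ have the form $[\mathbf G\ \ \mathbf I_{w_j}\ \ 0]$ with $\mathbf G$ arbitrary. Thus $\mathbf Y$ ranges over all of $\mathcal Y_k$. At this point $\mathbf A\mathbf y=\mathbf Z$, and Eq. 7 gives
$$\begin{aligned}
\partial_{\mathbf x}^\alpha\log p&=\partial^\alpha\log\gamma-\tfrac12\sum_{\substack{\beta\le\alpha\\ \beta\ne0,\alpha}}\binom\alpha\beta Y_{\beta,\alpha-\beta}+\mathbf Z\cdot\boldsymbol\eta_\alpha&&(|\alpha|\ge2),\\
\partial_{\mathbf x}^\alpha\partial_{y_i}\log p&=Y_{\alpha i}&&(|\alpha|\ge1),\\
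\partial_{y_i}\partial_{y_j}\log p&=-Y_{ij}.
\end{aligned}\tag{8}$$
All other derivatives of orders $2,\dots,K'$ vanish.

Each expression in Eq. 8 is affine in $\mathbf Y$ and the centered Gaussian variables $\mathbf Z\cdot\boldsymbol\eta_\alpha$, whose covariances are $Y_{\alpha\beta}$. The expected product of such variables is the sum, over pairings, of the products of their covariances (Isserlis, 1918). Expanding $P$ by this formula defines a polynomial $R(\mathbf Y)$ of degree at most $n$ on all symmetric matrices. It equals $\zeta=0$ on $\mathcal Y_k$. By blindness, $R(\boldsymbol\Gamma\oplus\mathbf I)=0$ for every symmetric $\boldsymbol\Gamma$.

**Evaluation at the hidden models.** Fix $a$ and any $\mathbf x\in\mathbb R^b$. For each $\alpha$ with $2\le|\alpha|\le K'$, choose one coordinate $i$ with $\alpha_i>0$. The symmetric entry $\Gamma_{e_i,\alpha-e_i}$ occurs in the sum in Eq. 8 only for this $\alpha$, and its coefficient is nonzero. Choose it so that the first line of Eq. 8, without its Gaussian term, equals $\partial^\alpha\log q_a(\mathbf x)$. Set all other entries of $\boldsymbol\Gamma$ to zero.

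Then $\Gamma_{\alpha\beta}=0$ whenever $|\alpha|,|\beta|\ge2$, so every term of $R(\boldsymbol\Gamma\oplus\mathbf I)$ that contains a pairing vanishes. What remains is $P$ evaluated at the derivatives of $\log q_a(\mathbf x)-|\mathbf y|^2/2$. This value is zero for every $\mathbf x$, so $\ell(v_a)=0$.

Lemma A.1 now gives coefficients $c_a$ for which the vectors $\nu$ coincide. No component of $c_a$ is identically zero. The mechanism $\sum_jC_{ij}y_j+\eta_i$ therefore depends on every permitted $y_j$. Setting $\mathbf y=0$ shows that it also depends on every old coordinate. Each new node is thus a child of all old nodes and of all nodes in earlier layers.

**Choice of widths.** For (b), take $k=n$ layers of width one and the family in Eq. 3. Lemma A.3(a) makes degree $n$ blind. The probability bound follows as in Appendix B.4.

For necessity in (a), let $m<2^h$, and take $k=h-1$ and $w_j=2^j-1$. Lemma A.3(b) makes degree $2^{h-1}-1\ge n$ blind. The layers contain $2^h-h-1$ nodes, which leaves $b\ge2$ old nodes. Apply Eq. 3 to the two DAGs whose only edges are $1\to2$ and $2\to1$, respectively. Their extensions have depth $h$, identical $\mu_{m,K}$, and no common valid order. □

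### B.7 A Third Leaf at Weight Six

This calculation shows that Theorem 3.1 does not extend unchanged to derivative moments. Take a tame model, rescaled so that $\sigma=1$, and write $\mathbf H^{\mathcal S}=-\nabla^2\log p_{\mathcal S}$. Let $l$ and $l'$ be two successive leaves, which $\mu_4$ identifies. Put $\mathcal R=[d]\setminus\{l\}$ and $\mathcal R'=\mathcal R\setminus\{l'\}$.

We have $H^{[d]}_{ll}=1$, and the Schur complement of this entry is $\mathbf H^{\mathcal R}-Z_l\nabla^2f_l$ (Anonymous, 2026, Eq. 15). For $i\in\mathcal R'$, let $D_i$ be the principal minor of $\mathbf H^{[d]}$ on $\{i,l',l\}$. Given $\mathbf X_{\mathcal R}$, it is a polynomial of degree at most two in $Z_l$. Its value at $Z_l=0$ is therefore
$$\mathbb E\big[D_i-\tfrac12\partial_l^2D_i\mid\mathbf X_{\mathcal R}\big]=\det\mathbf H^{\mathcal R}_{\{i,l'\}}=H^{\mathcal R'}_{ii}-Z_{l'}\,\partial_i^2f_{l'} .$$
The expectation of the right side is $\mathbb E[(u_i^{\mathcal R'})^2]$, which identifies a third leaf by Eq. 1. The polynomial $D_i-\frac12\partial_l^2D_i$ has weight six and uses derivatives of order at most four. On tame models, the probability bound in Theorem 3.2(b) is thus attained for $m\le7$ and $K\ge4$.
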